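# Crossing Numbers Determine the Minimax Error of the Markov Data Augmentation Classifier, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation lets a designer put knowledge about a task into the training set while leaving the learner unchanged. Dao et al. (2019) modeled it as a Markov chain and showed that, under a reversibility assumption, the Bayes classifier of the augmented data is a kernel classifier. In this paper, we determine how well that classifier can perform under the best choice of chain. We consider noiseless binary labels on a domain of $N$ points, worst-case input distributions, and chains fixed before the data are seen. First, for every nontrivial concept class, we show that the optimal error from $n$ examples, over chains that act on inputs and copy labels, is $\min\{1,\kappa/n\}$ up to a factor $O(\log^3 N)$. Here $\kappa$ is the crossing number of the class, a quantity from geometric range searching. A symmetric random walk on a path attains this rate. Next, for classes with more than two concepts that are closed under negation, we show that chains which read and change labels improve on this walk by at most a factor $O(\log^5 N)$. Neither lower bound assumes reversibility. Finally, for halfspaces on a grid of fixed dimension $d$, we show that the optimal error of label-copying chains is $\Theta(\min\{1,N^{1-1/d}/n\})$. Fitting the coefficients of the kernel classifier to the data lowers it to $O(d/n)$.

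## 1 Introduction

Prior knowledge can enter a learning pipeline through the model or through the data. Augmentation takes the second route: each training example is replaced by many transformed copies, which a flexible learner then fits. Dao et al. [6] connected the two routes. In their model, a Markov chain applies random transformations and occasionally retracts to a training example. Nearest-neighbor classification on a long run of this chain tends to the Bayes classifier of its stationary distribution. When the transformations copy labels and are reversible with respect to a common distribution, their Theorem 1 identifies this limit as a kernel classifier.

That theorem gives the form of the classifier but does not say what it can learn. There are several natural ways to try to improve it. One can optimize the transformations and their rates, as proposed in [6, Appendix A.1]. One can also drop reversibility, enlarge the state space, or let transformations depend on the label. We ask how much all of these changes together can achieve.

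First, in Section 3, we answer this question up to logarithmic factors, for noiseless distribution-free learning on $N$ points with a process fixed in advance. Order the domain so that every concept changes sign at most $\kappa$ times, with $\kappa$ as small as possible. A random walk along this order has error at most $2\kappa/(n+1)$. Our main result is that no process that acts on inputs and copies labels has a worst-case error smaller by more than a factor $O(\log^3N)$. For classes closed under negation with more than two concepts, no process at all gains more than $O(\log^5N)$.

The lower bounds must handle arbitrary asymmetric weights, with no geometry to rely on. In Section 4, we extract from the concept class a large set of points, each distinguished from the rest by a short list of concepts. We then use these lists to construct a hard distribution for any given process.

Finally, in Section 5, we give three applications: (i) the optimal rate, up to constants, for halfspaces on a grid of fixed dimension; (ii) an exponential sample lower bound when the label is a single binary pixel; and (iii) a proof that the obstruction for halfspaces disappears once the retraction rates are fitted to the whole sample.

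## 2 Related Work

Much of the theory of augmentation fixes a group of symmetries and measures the gain from using it [5, 13]. Tahmasebi et al. [17] show that a small random part of the group can give the full statistical gain for projection estimators. Shao et al. [16] characterize PAC learning under given invariances and show that augmentation can be suboptimal. We instead fix the downstream classifier and optimize over all augmentation processes.

Upper bounds in terms of graph cuts are well established [11], and Oberman [14] recently applied them to augmentation graphs. Herbster et al. [10] obtain mistake bounds by replacing a graph with a path and predicting by the nearest neighbor. Orders with few sign changes are due to Welzl [20] and Chazelle and Welzl [4], and were used to bound sign rank in [1]. Our upper bound combines these ideas. Our contribution is the converse, that the resulting method is nearly optimal for each class.

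The classifiers studied here are weighted votes, also known as potential function rules or mean classifiers [7, 18]. Balcan et al. [2] give conditions under which a similarity function makes such a vote succeed on a given distribution. We are not aware of an earlier characterization, for general concept classes, of the distribution-free error of the best vote.

## 3 Data Augmentation as a Walk on a Path

Throughout, $\mathcal X$ is a set of $N\ge2$ points, and $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ is a class containing a nonconstant concept. A concept *separates* two points if it labels them differently. We write $\log$ for the base 2 logarithm, and $c$ for a positive universal constant that may change between statements.

**The Augmentation Process.** We use the model of [6], allowing each example's retraction rate to depend on that example.

**Definition 1** (Augmentation process). A process consists of a finite set $\mathcal X'\supseteq\mathcal X$, finitely many stochastic matrices $A_j$ on $\Omega=\mathcal X'\times\{\pm1\}$ with rates $\beta_j\ge0$, and a function $\gamma:\Omega\to(0,\infty)$. Given examples $(x_i,y_i)_{i=1}^n$, let $\gamma_i\propto\gamma(x_i,y_i)$ with $\sum_i\gamma_i=1$, and let $\beta=\sum_j\beta_j$. At each step, the chain does one of the following:

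- It applies $A_j$, with probability $\beta_j/(1+\beta)$.
- It retracts to $(x_i,y_i)$, with probability $\gamma_i/(1+\beta)$.

The process is *label-blind* if $\gamma$ ignores the label, and each $A_j$ copies the label and moves the input without looking at the label.

We do not require the copied label to be correct for the transformed input. Our lower bounds therefore cover both exact and approximate invariances.

**Classification Yields a Vote.** By [6, Lemma 1], the stationary distribution is

$$\pi=\sum_i\gamma_i\,G\big((x_i,y_i),\cdot\big),\qquad G=\Big((1+\beta)I-\sum_j\beta_jA_j\Big)^{-1}.$$

The Neumann series shows that $G$ is nonnegative. The *augmentation classifier* predicts at $z$ the label $y$ that maximizes $\pi(z,y)$, with ties settled by a fair coin. Equivalently,

$$\hat y(z)=\operatorname{sign}\sum_{i=1}^n v(x_i,y_i;z),\tag{1}$$

where $v(x,y;z)=\gamma(x,y)\big[G((x,y),(z,1))-G((x,y),(z,-1))\big]$. For a label-blind process,

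$$v(x,y;z)=y\,g(x,z)\quad\text{with } g\ge0.\tag{2}$$

The kernel classifier of [6] is a special case of (2).

**The Optimal Error.** For a concept $f$ and a distribution $\mu$ on $\mathcal X$, draw $x_1,\dots,x_n,z$ independently from $\mu$ and set $y_i=f(x_i)$. Define

$$R_n(\mathcal F)=\inf_{\text{label-blind processes}}\ \sup_{f\in\mathcal F,\ \mu}\ \Pr[\hat y(z)\ne f(z)].$$

Let $R_n^{\mathrm{all}}(\mathcal F)$ be the same infimum over all processes. The process may depend on $\mathcal F$ and $n$, but is chosen before $f$ and $\mu$.

The *crossing number* $\kappa=\kappa(\mathcal F)$ is the least integer such that, in some ordering of $\mathcal X$, each $f\in\mathcal F$ separates at most $\kappa$ consecutive pairs. Identify $\mathcal X$ with $\{1,\dots,N\}$ using such an ordering. The *path process* is the label-blind process with constant $\gamma$ and two transformations, each of rate $1/n$. One swaps the pairs $(1,2),(3,4),\dots$, and the other swaps $(2,3),(4,5),\dots$. Unpaired points stay fixed. Both matrices are symmetric, so the hypotheses of [6, Theorem 1] hold.

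**Proposition 1.** *For every $f\in\mathcal F$ and every $\mu$, the path process has error at most $2\kappa/(n+1)$.*

Our main results show that little more is possible.

**Theorem 1.** *For every $n\ge1$,*

$$\frac{c}{\log N}\min\Big\{1,\frac{\kappa}{n\log^2N}\Big\}\ \le\ R_n(\mathcal F)\ \le\ \frac{2\kappa}{n+1}.$$

*The lower bound holds for every vote of the form (2).*

**Theorem 2.** *Suppose that $\mathcal F$ is closed under negation and $|\mathcal F|>2$. Then for every $n\ge1$,*

$$R_n^{\mathrm{all}}(\mathcal F)\ \ge\ \frac{c}{\log^3N}\min\Big\{1,\frac{\kappa}{n\log^2N}\Big\}.$$

*This bound holds for every vote of the form (1), with an arbitrary real function $v$.*

Closure under negation means that the names of the two labels can be exchanged. The excluded class $\{f,-f\}$ can be learned exactly from one example by a process that changes labels. Both lower bounds follow from the three steps in Section 4. Full proofs are in Appendices A and B.

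**Takeaways.** These results have two implications. First, the reversibility assumption of [6] costs at most logarithmic factors in worst-case error, and two deterministic transformations suffice. Second, the sample complexity of this classifier is set by the crossing number. For $\varepsilon<c/\log N$, the number of examples needed for expected error $\varepsilon$ lies between $c\kappa/(\varepsilon\log^3N)$ and $2\kappa/\varepsilon$. An unrestricted learner needs only $O(D/\varepsilon)$ examples, where $D$ is the VC dimension [9].

## 4 Limits of Augmentation: Cells and Witnesses

A large crossing number says only that every ordering is bad. In this section, we turn that statement into a configuration of points that defeats every vote.

### 4.1 Crossing Numbers as Cell Counts

A set $S\subseteq\mathcal F$ partitions $\mathcal X$ into *cells*: two points share a cell if no member of $S$ separates them. Define

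$$\Lambda=\max_{\emptyset\ne S\subseteq\mathcal F}\frac{\text{number of cells of }S}{|S|}.$$

Welzl's reweighting argument [20, 4] gives the following estimate.

**Lemma 1.** $\kappa\le14\,\Lambda\log^2N$.

Thus a large crossing number provides many points that are separated by few concepts.

### 4.2 Cell Counts as Witness Lists

We need each of these points to be identified by a much shorter list of concepts.

**Definition 2** (Witness system). An $(m,s,\ell,r)$-*witness system* consists of a set $Y\subseteq\mathcal X$ of $m\ge2$ points, a set $S\subseteq\mathcal F$ of $s$ concepts, and a list $T(x)\subseteq S$ of size at most $\ell$ for each $x\in Y$. For all distinct $x,z\in Y$, at least $r\ge1$ members of $T(x)$ must separate $x$ from $z$. The system is *complete* if, for all distinct $x,z\in Y$, the pair $(f(x),f(z))$ takes all four values as $f$ ranges over $T(x)$.

Choosing one point from every cell does not work. Among $m$ binary vectors, the average length of the shortest identifying list can be of order $\sqrt m$ [12]. We show that short lists exist on a large subset.

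**Lemma 2** (Short lists). *There is a witness system with $r=1$, $\ell\le2\log N$, and $m/s\ge\Lambda/(3\log N)$. If $\mathcal F$ is closed under negation and $|\mathcal F|>2$, there is a complete one with $\ell\le6\log N$ and $m/s\ge\Lambda/(12\log N)$.*

### 4.3 Witness Lists as Hard Distributions

**Proposition 2.** *Suppose that $\mathcal F$ has an $(m,s,\ell,r)$-witness system. For every $n\ge1$ and every vote of the form (2), some $f\in\mathcal F$ and $\mu$ give error at least*

$$c\,\min\Big\{\frac r\ell,\ \frac{rm}{sn}\Big\}.$$

The hard distribution has two parts. Most of its mass lies on at most $n$ *voters*, which are likely to appear in the sample. The rest lies on *test points* of the opposite label, which are unlikely to appear. The difficulty is that test points may vote for each other and repair the damage. We give each test point mass in proportion to its share of wrong votes. Averaging over concepts then shows that, for some concept, mutual support is too weak to compensate.

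In a general vote, weights have both signs and wrong votes can cancel. We handle this by thinning the voters at a random rate, so that one wrong voter outweighs the rest of the sample with sufficient probability.

**Proposition 3.** *Suppose that $\mathcal F$ has a complete $(m,s,\ell,1)$-witness system. For every $n\ge1$ and every vote of the form (1), some $f\in\mathcal F$ and $\mu$ give error at least*

$$\frac{c}{\ell\log N}\min\Big\{\frac1\ell,\ \frac{m}{sn}\Big\}.$$

### 4.4 Connections to Prior Work

**Teaching sets.** Witness lists with $r=1$ are teaching sets [8, 12] with the roles of points and concepts exchanged. The classical halving argument finds one point with a list of logarithmic length. Lemma 2 uses a penalized form of halving to obtain a $1/O(\log N)$ fraction of the points at once.

**Lower bounds for kernels.** Embedding lower bounds [3] show that certain classes have no linear representation of small dimension or large margin. Our bounds also apply to halfplanes, which have a three-dimensional representation. The obstruction is that each example's vote is fixed without regard to the other examples.

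## 5 Practical Connections: What Tuning Can and Cannot Achieve

We now apply these bounds to simple tasks on images with $d$ pixels. Proofs are in Appendix C.

### 5.1 Halfspaces on a Grid

When short witness lists are available directly, the logarithmic factors disappear.

**Corollary 1.** *Let $\mathcal X=\{1,\dots,q\}^d$ with $q\ge2$. Let $\mathcal F$ be any class of halfspaces that contains the thresholds $x\mapsto\operatorname{sign}(x_j-k-\tfrac12)$ for $1\le j\le d$ and $1\le k<q$. Then*

$$\frac cd\min\Big\{1,\frac{q^{d-1}}{n}\Big\}\ \le\ R_n(\mathcal F)\ \le\ \frac{4q^{d-1}}{n+1}.$$

Memorizing the sample, with no augmentation, has error at most $q^d/(n+1)$. For fixed $d$, the best label-blind augmentation therefore removes exactly one dimension from the exponent.

### 5.2 Labels Given by a Single Pixel

Error-correcting codes give witness systems in which $r/\ell$ is constant. The resulting error bound does not decay with the dimension.

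**Corollary 2.** *Let $\mathcal X=\{\pm1\}^d$, and let $\mathcal F$ consist of the $d$ coordinate functions. Let $0<\varepsilon\le1/2$, and let $h$ be the binary entropy function. Then $R_n(\mathcal F)\ge c\varepsilon$ whenever $n\le2^{(1-h(\varepsilon))d}$.*

By comparison, choosing any coordinate consistent with the sample gives error $O(\log(2d)/n)$.

### 5.3 Fitting the Retraction Rates

Definition 1 lets the relative weight of an example depend only on that example. For halfspaces, lifting this restriction removes the dependence on the grid size.

**Proposition 4.** *On $\{1,\dots,q\}^d$ with $q\ge2$, there is a fixed symmetric transformation that copies labels, and a rule for choosing $\gamma_1,\dots,\gamma_n\ge0$ from the whole sample, such that the augmentation classifier has error at most $(d+1)/(n+1)$ for every halfspace and every $\mu$.*

The fitted rates are the dual coefficients of a support vector machine. So the kernel classifier produced by a fixed augmentation process can be far weaker than a trained classifier of the same form.

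## 6 Conclusion

We have determined the worst-case error of the best fixed, label-blind Markov augmentation on a finite domain, up to logarithmic factors. The answer is given by the crossing number, and a symmetric walk on a path attains it. We do not know whether the logarithmic factors are necessary. In particular, our general bound certifies an error of order at most $1/\log N$, although Corollaries 1 and 2 give constant error in specific cases. Processes selected after seeing the data, and learners trained on the augmented sample with an inductive bias of their own, lie outside our lower bounds.

## A Omitted Proofs From Section 3

**Proof of Proposition 1.** Let $L$ be the Laplacian of the path. On each label, $G$ acts as $(I+L/n)^{-1}$. Fix $z$, and let $u$ be column $z$ of this matrix. Since the path is connected, $u>0$. For $z\le x<N$, summing the equations $(I+L/n)u=e_z$ over the rows $x'>x$ gives

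$$\sum_{x'>x}u(x')=\frac{u(x)-u(x+1)}{n}<\frac{u(x)}n.$$

The mirror inequality holds to the left of $z$.

If $z$ is in the sample, its vote therefore outweighs all votes from other locations. Otherwise, the total vote from each nonempty side has the sign of the nearest example on that side. An error or tie is thus possible only if $z$ is unseen and its nearest example on some side has the other label.

Among $n+1$ points, at most $\kappa$ pairs of consecutive distinct locations have different labels. Hence at most $2\kappa$ of the points satisfy this condition relative to the other $n$. Exchangeability gives the bound. ∎

**Proof of Theorems 1 and 2.** The upper bound is Proposition 1. Substituting the two systems of Lemma 2 into Propositions 2 and 3 gives the lower bounds

$$\frac c{\log N}\min\{1,\Lambda/n\}\qquad\text{and}\qquad\frac c{\log^3N}\min\{1,\Lambda/n\},$$

respectively. By Lemma 1, $\Lambda\ge\kappa/(14\log^2N)$. ∎

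## B Omitted Proofs From Section 4

### B.1 Cells and Lists

**Proof of Lemma 1.** Let $\nu$ be a distribution on $\mathcal F$, and take any $m\ge2$ points. Let $\delta$ be the smallest $\nu$-probability with which a pair of them is separated. If $\delta>0$, draw $s=\lceil2\ln N/\delta\rceil\le3\log N/\delta$ concepts independently from $\nu$. Since $\binom m2e^{-\delta s}<1$, some outcome separates all pairs, so $m\le\Lambda s$. In all cases, $\delta\le3\Lambda\log N/m$.

Start with weight 1 on each concept and all points active. While $m\ge2$ points are active, apply this bound to the normalized weights. Join the resulting pair by an edge, double the weight of every concept that separates it, and deactivate one endpoint. The edges form a spanning tree, and the final total weight is at most

$$|\mathcal F|\prod_{m=2}^N\Big(1+\frac{3\Lambda\log N}{m}\Big)\le|\mathcal F|\,N^{3\Lambda\log N}.$$

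Each concept therefore separates at most $\log|\mathcal F|+3\Lambda\log^2N$ edges. Listing the vertices in depth-first order at most doubles this count.

It remains to bound $|\mathcal F|$. Let $D$ be the VC dimension. If $D\ge2$, then $\lceil\log D\rceil$ concepts separate all points of a shattered set of size $D$. Hence $D\le2\Lambda\log N$, which also holds when $D\le1$. Sauer's lemma [15] gives $|\mathcal F|\le(N+1)^D\le N^{2D}$. So $\log|\mathcal F|\le4\Lambda\log^2N$, and the claim follows. ∎

**Proof of Lemma 2.** Let $S$ attain $\Lambda$, and let $Y_0$ contain one point from each of its cells. For $x\in Y_0$ and $T\subseteq S$, let $P(x,T)$ be the set of points of $Y_0$ that agree with $x$ on all of $T$. Define

$$\phi(x)=\min_{T\subseteq S}\big(|T|+2\log|P(x,T)|\big),$$

and let $T(x)$ be a minimizer. Taking $T=\emptyset$ shows that $|T(x)|\le\phi(x)\le2\log N$.

Suppose that $z\ne x$ lies in $P=P(x,T(x))$. Choose $f\in S$ that separates $x$ from $z$. It splits $P$ into two parts. The part containing $x$ has more than $|P|/2$ points, since otherwise adding $f$ would improve on $T(x)$. So the part containing $z$ has fewer than $|P|/2$ points. Using $T(x)\cup\{f\}$ as a candidate for $z$ gives

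$$\phi(z)<\phi(x)+1-2=\phi(x)-1.$$

Thus $T(x)$ separates $x$ from every other point with the same value of $\lfloor\phi\rfloor$. There are at most $2\log N+1\le3\log N$ such values. The largest level set $Y$ therefore has $|Y|/|S|\ge\Lambda/(3\log N)$.

If $|Y|\ge2$, this is the first system. If $|Y|=1$, then $\Lambda/(3\log N)\le1$, and we use instead any two points with one concept that separates them.

For the complete system, first suppose that $|Y|\ge3$. Fix $f_0\in S$, and keep the points of $Y$ on its larger side. Replace $S$ by $S\cup-S$, and each list $T(x)$ by $T(x)\cup-T(x)\cup\{\pm f_0\}$. The concepts $\pm f_0$ give the two patterns with equal labels. A separating concept and its negation give the other two. The ratio $m/s$ falls by at most a factor 4, and the lists have size at most $6\log N$.

If $|Y|\le2$, then $\Lambda/(12\log N)\le1/2$. Choose $f,f'\in\mathcal F$ with $f'\ne\pm f$. Take one point where they agree and one where they disagree. The concepts $\pm f,\pm f'$ form a complete system on this pair, with $m/s=1/2$ and $\ell=4$. ∎

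### B.2 Choosing Voters and Test Points

Propositions 2 and 3 share one construction. Fix a witness system. Let $a:Y\times Y\to[0,1]$ satisfy $a(z,z)=0$ and $\sum_xa(x,z)=1$ for every $z$. Let $Y_1\subseteq Y$ be a set of eligible voters.

For each $f\in S$ and $y\in\{\pm1\}$, split

$$\{x\in Y_1: f\in T(x),\ f(x)=y\}$$

into as few nonempty groups of size at most $n$ as possible. Index the groups by $e\in E$, writing $C_e$ for the group and $f_e$ for its concept. Each point lies in at most $\ell$ groups, and $|E|\le2s+\ell m/n$. Put

$$\tau=\frac{rm}{8(2s+\ell m/n)},\qquad\text{so that}\qquad\frac1{24}\min\Big\{\frac r\ell,\frac{rm}{sn}\Big\}\le\frac\tau n\le\frac18.\tag{3}$$

**Lemma 3.** *Suppose that the functions $t_e:Y\to[0,1]$ satisfy $\sum_et_e(z)\le r$ for all $z$, and $\sum_{e,z}t_e(z)\ge rm/4$. Then there are $e\in E$ and $B\subseteq\{z:t_e(z)>0\}$ such that $\sum_{z\in B}t_e(z)\ge\tau$ and, for every $z\in B$,*

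$$\sum_{x\in Y}t_e(x)\,a(x,z)\le16\,t_e(z),\qquad\sum_{x\in C_e}a(x,z)\le\frac{16\ell}{r}\,t_e(z).\tag{4}$$

**Proof.** Summed over all pairs $(e,z)$, the two left sides in (4) are at most $rm$ and $\ell m$, respectively. For each inequality, the pairs that violate it therefore have total $t$-weight at most $rm/16$. The remaining pairs have weight at least $rm/8$, and some $e$ receives at least a $1/|E|$ share of this. ∎

Given such $e$ and $B$, drop the subscript $e$ and set $\alpha=2^{-15}$. We take $f$ as the target, and give the test points the masses

$$\mu(z)=\frac{\alpha\tau}{n}\cdot\frac{t(z)}{\sum_{z'\in B}t(z')}\qquad(z\in B).$$

In both applications $B$ is disjoint from $C$, and the remaining mass will be placed on $C$. Note that $\mu(B)=\alpha\tau/n$ and $n\mu(z)\le\alpha t(z)$. Let $M_x$ be the number of copies of $x$ in the sample. By (4), every $z\in B$ satisfies

$$\Pr[M_z>0]\le\alpha,\qquad\mathbf E\sum_{x\in B}M_x\,a(x,z)\le16\alpha\,t(z).\tag{5}$$

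### B.3 Nonnegative Votes

**Proof of Proposition 2.** For distinct $x,z\in Y$, write $g(x,z)=\sigma_z\,a(x,z)$, with $\sigma_z\ge0$ and $a$ normalized as in B.2. If all these entries of $g$ vanish for some $z$, take $\sigma_z=0$ and any normalized column. Let $Y_1=Y$.

Define $V_e(z)=\sum_{x\in C_e}a(x,z)$ if $f_e$ separates $z$ from $C_e$, and $V_e(z)=0$ otherwise. By the witness property, $\sum_eV_e(z)\ge r$. Hence

$$t_e(z)=\frac{r\,V_e(z)}{\sum_{e'}V_{e'}(z)}$$

satisfies $t_e(z)\le V_e(z)\le1$ and $\sum_et_e(z)=r$.

Apply Lemma 3. The points of $B$ have the label opposite to that of $C$. Spread the remaining mass uniformly on $C$. Since $|C|\le n$, each point of $C$ is missing from the sample with probability at most $e^{-(1-\alpha/8)}<0.4$.

Fix $z\in B$, and let $V=V_e(z)>0$. The total weight $a(x,z)$ of the missing points of $C$ has mean at most $0.4V$. By Markov's inequality, it is below $0.8V$ with probability at least $1/2$. In that case,

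$$\sum_{x\in C}M_x\,a(x,z)>0.2V.$$

By (5) and Markov's inequality, except with probability $81\alpha$ we also have $M_z=0$ and $\sum_{x\in B}M_x\,a(x,z)\le0.2V$.

So with probability at least $1/4$, we have $f(z)\sum_iy_i\,g(x_i,z)\le0$. Allowing for ties, $z$ is misclassified with probability at least $1/8$. The error is at least $\mu(B)/8=\alpha\tau/(8n)$, and (3) completes the proof. ∎

### B.4 Signed Votes

**Proof of Proposition 3.** For distinct $x,z\in Y$, write $\max_y|v(x,y;z)|=\sigma_z\,a(x,z)$, normalized as before. By completeness, for every such pair there is $f\in T(x)$ with

$$f(z)\,v(x,f(x);z)=-\sigma_z\,a(x,z).\tag{6}$$

Indeed, choose $f(x)$ to attain the maximum, and $f(z)$ to oppose the resulting vote.

*The groups.* A random bipartition shows that we can write $Y=Y_1\sqcup Y_2$ with

$$\sum_{x\in Y_1,\,z\in Y_2}a(x,z)\ge m/4.$$

Form the groups from $Y_1$. Assign each pair $(x,z)\in Y_1\times Y_2$ to one group $e$ such that $x\in C_e$ and $f_e$ satisfies (6). Let $H_e(z)$ be the set of $x$ for which $(x,z)$ is assigned to $e$, and put $t_e(z)=\sum_{x\in H_e(z)}a(x,z)$. Lemma 3 applies with $r=1$ and gives $B\subseteq Y_2$.

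*The distribution.* Let $J=\lceil\log(2|C|)\rceil$, so that $J\le3\log N$ and $2|C|\le2^J\le4n$. Draw $j$ uniformly from $\{1,\dots,J\}$. Include each point of $C$ in a set $Q$ independently with probability $p=2^{-j-13}/\ell$. Spread the remaining mass uniformly on $Q$, or on $C$ if $Q$ is empty. The masses on $B$ do not depend on these choices.

*One voter decides the outcome.* Fix $z\in B$, and abbreviate $t=t(z)$ and $a_x=a(x,z)$. Say that $x\in H(z)$ has *level* $i\in\{1,\dots,J\}$ if $2^{-i}t<a_x\le2^{1-i}t$. The points of $H(z)$ with no level have total weight at most $|C|2^{-J}t\le t/2$.

For a point $x$ with a level, let $\mathcal D_x$ be the event

$$M_z=0\qquad\text{and}\qquad M_xa_x>\sum_{x'\ne x}M_{x'}a_{x'}.$$

These events are disjoint. On $\mathcal D_x$, equation (6) and the definition of $a$ give $f(z)\sum_iv(x_i,y_i;z)\le0$.

*The probability of $\mathcal D_x$.* Condition on the event that $j$ is the level of $x$ and that $x\in Q$. This event has probability $p/J\ge2^{-14}a_x/(J\ell t)$. By (4) and Markov's inequality, with conditional probability at least $1/2$ we have both

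$$|Q|\le1+4pn\qquad\text{and}\qquad\sum_{x'\in Q\setminus\{x\}}a_{x'}\le64p\ell t\le\frac{a_x}{128}.$$

Fix such a $Q$, and let $\lambda=n\mu(x)\ge n/(2|Q|)$. Since $|Q|\le n$, we have $\lambda\ge1/2$. Also $1/\lambda\le2/n+8p\le16\cdot2^{-j}$, so $t\le16\lambda a_x$. Together with (5), this gives

$$\mathbf E\sum_{x'\ne x}M_{x'}a_{x'}\le\frac{\lambda a_x}{128}+16\alpha t\le\frac{\lambda a_x}{64}.$$

This sum is therefore below $\lambda a_x/2$ except with probability $1/32$. The count $M_x$ is binomial with mean $\lambda$, so the Paley–Zygmund inequality gives

$$\Pr[M_x>\lambda/2]\ge\frac{\lambda^2}{4(\lambda^2+\lambda)}\ge\frac1{12}.$$

For this $Q$, the event $\mathcal D_x$ thus has probability at least $1/12-1/32-\alpha\ge1/20$. Removing the conditioning,

$$\Pr[\mathcal D_x]\ge\frac{2^{-14}\,a_x}{40\,J\ell t}.$$

Summing over the points with a level shows that $z$ is misclassified with probability at least $c/(J\ell)$. The error, averaged over $j$ and $Q$, is then at least $c\,\mu(B)/(J\ell)$. Some choice of $Q$ gives at least this average, and (3) completes the proof. ∎

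## C Omitted Proofs From Section 5

**Proof of Corollary 1.** Order the grid lexicographically. A halfspace changes sign at most once in each of the $q^{d-1}$ rows, and at most once at each junction between rows. Thus $\kappa\le2q^{d-1}$, and Proposition 1 gives the upper bound.

For the lower bound, take $Y=\mathcal X$, and let $S$ consist of the $d(q-1)$ thresholds. Let $T(x)$ contain those located at $x_j\pm\frac12$ in coordinate $j$, for $1\le j\le d$. This is a $(q^d,d(q-1),2d,1)$-witness system, and Proposition 2 applies. ∎

**Proof of Corollary 2.** We use the Gilbert–Varshamov construction. Extend two antipodal points to a maximal set $Y$ whose pairwise Hamming distances exceed $\varepsilon d$. The balls of radius $\varepsilon d$ around $Y$ cover the cube, and each has at most $2^{h(\varepsilon)d}$ points. So $m=|Y|\ge2^{(1-h(\varepsilon))d}\ge n$. Taking $T(x)=S=\mathcal F$ gives $s=\ell=d$ and $r>\varepsilon d$. Apply Proposition 2. ∎

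**Proof of Proposition 4.** Translate and scale the grid so that $\sum_xx=0$ and $N^{-1}\sum_xx\,x^\top=I$. The matrices $\Pi_0(x,z)=1/N$ and $\Pi_1(x,z)=\langle x,z\rangle/N$ are then projections onto orthogonal subspaces. For small $\theta\in(0,1)$, the matrix $A=\Pi_0+\theta\Pi_1$ is symmetric and stochastic. Use it at rate 1, copying labels. On each label,

$$G=(2I-A)^{-1}=\tfrac12I+\tfrac12\Pi_0+\Big(\frac1{2-\theta}-\frac12\Big)\Pi_1.$$

Hence $G(x,z)=\frac12\mathbf 1\{x=z\}+\langle\psi(x),\psi(z)\rangle$, where $\psi(x)=(b_0,b_1x)\in\mathbb R^{d+1}$ for some $b_0,b_1>0$.

Let $w$ minimize $\|w\|^2$ subject to $y_i\langle w,\psi(x_i)\rangle\ge1$ for all $i$. This problem is feasible because the target is a halfspace on a finite set. The optimality conditions give $w=\sum_i\xi_iy_i\psi(x_i)$, where the $\xi_i\ge0$ are not all zero and are supported on the tight constraints. Set $\gamma_i\propto\xi_i$. The score of the augmentation classifier at $z$ is then a positive multiple of

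$$\langle w,\psi(z)\rangle+\tfrac12f(z)\sum_{i:\,x_i=z}\xi_i.$$

The prediction is therefore correct whenever $f(z)\langle w,\psi(z)\rangle>0$.

We finish with the standard leave-one-out argument [19]. For the problem on $n+1$ examples, Carathéodory's theorem for cones gives multipliers with at most $d+1$ nonzero entries. Deleting any other example preserves the optimality conditions, and hence the unique solution, which classifies the deleted example correctly. By exchangeability, the error is at most $(d+1)/(n+1)$. ∎
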